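# Observability Blocking under Noise: The Cost of Functional Privacy in Spatially Periodic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how many nodes of a spatially periodic linear network must be blocked from measurement so that a fixed local functional of the state leaks at most $\varepsilon$ to a noisy eavesdropper. For a fixed observation horizon and small $\varepsilon$, the answer is $\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^{\kappa}\big)$. The exponent $\kappa$ is an integer between $0$ and the spatial dimension, and is found by factoring one polynomial. The state matrix must have bounded norm and be periodic within a distance of order $\log^\kappa\frac1\varepsilon$ from the private nodes. It need not be symmetric or diagonalizable. For an infinite horizon, the cost is $(\log\frac1\varepsilon)^{\kappa+o(1)}$ under a decay condition that undirected consensus networks satisfy. The main step is an observability inequality of optimal order for blocked sets of arbitrary shape. We also construct order-optimal blocking sets and give a graph formula for $\kappa$ in periodic structured networks with self-loops.

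**Index Terms:** Observability blocking, functional privacy, spatially invariant systems, observability inequalities

## I. Introduction

A network can keep information confidential by restricting which of its nodes may be measured. Zhang, Cheng and Xia [1] asked for the smallest set of nodes whose blocking prevents a linear functional of the state from being inferred through any output matrix. They proved that this problem is NP-hard in both its vector-wise and entry-wise forms. They also solved the vector-wise form for diagonalizable systems with bounded eigenvalue multiplicities. (A later article on this topic is [2], whose text we have not consulted.) Related work destroys observability by sensor removal [3], feedback [4], or partial encryption [5].

Exact unobservability is a demanding requirement, and in a large network it may be unattainable with few blocked nodes. Real sensors are noisy, so it is enough to make the estimation error large. This view of privacy appears in [6], [7]. It leads to a basic design question: how many nodes does a given level of privacy cost?

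The difficulty lies in the lower bound, which must cover blocked sets of every shape and all cancellations among the blocked states. Gramian estimates are known for networks [8] and lattices [9], as are weak or relaxed observability estimates for discrete heat equations [10], [11]. Closest in spirit are two other lines of work. Nazarov's uncertainty principle [12], [13] bounds a function by its behavior outside arbitrary sets of given measure. Discrete unique continuation [14]–[16] bounds the supports of *stationary* lattice solutions, which can have much lower dimension than the lattice. We know of no earlier lower bound of the correct order for our question, even for consensus on the square grid.

In this paper, we answer the question for spatially periodic networks, a standard setting for fundamental limits in network control [17]. We attach to each local functional an integer $\kappa$, called its *privacy dimension*. The contributions below assume a bounded state matrix that is periodic on a large enough region around the private nodes.

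First, we prove that if $\kappa\ge1$, then blocking any $s$ nodes leaves a leakage of at least $\exp(-cs^{1/\kappa}\log s)$ (Theorem 1). Second, we construct sets attaining this order. The resulting costs are as follows (Theorem 2).

| Eavesdropper | Minimum number of blocked nodes |
|---|---|
| noisy, fixed horizon | $\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^\kappa\big)$ |
| noisy, infinite horizon (under Assumption 2) | $(\log\frac1\varepsilon)^{\kappa+o(1)}$ |
| noiseless, $K$ steps in discrete time | $\Theta(K^\kappa)$ |

In particular, only integer exponents occur, and exact protection has bounded cost if and only if $\kappa=0$. Third, we determine the generic value of $\kappa$ for periodic structured networks with self-loops (Theorem 3). Structured models were proposed as future work in [1].

Section II states the problems and Section III defines $\kappa$. Section IV proves the lower bound, and Section V gives the constructions. Sections VI and VII contain an example and conclusions.

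*Notations:* Let $[n]=\{1,\dots,n\}$. A bar denotes the complement of a set, and $I_{\bar{\mathcal S}}$ consists of the rows of $I_n$ with indices outside $\mathcal S$. The symbol $\|\cdot\|$ is the Euclidean or induced norm. For points of $\mathbb Z^d$ and $\mathbb C^d$, $|\cdot|$ is the maximum norm, and $\mathcal B_Q=\{a\in\mathbb Z^d:|a|\le Q\}$. For a multi-index $\beta$, $|\beta|$ is its order. Let $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. For $w=\sum_a w[a]z^a\in\mathcal R$, put $\|w\|_\infty=\max_a|w[a]|$ and $\|w\|_{\bar V}=\max_{a\notin V}|w[a]|$.

## II. Problem Formulation

Consider a network of $n$ nodes,
$$\dot x(t)=Ax(t),\qquad y(t)=Cx(t)+\omega(t),\qquad 0\le t\le T,$$
where $\omega$ is white Gaussian noise of unit intensity. Known inputs are omitted, since their effect can be subtracted. The private information is $Fx(0)$, where $F$ has nonzero rows $f_1,\dots,f_r$. When a set $\mathcal S\subseteq[n]$ is blocked, the eavesdropper may use any $C$ with $\|C\|\le1$ whose columns indexed by $\mathcal S$ vanish.

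**Definition 1 (Leakage).** For a nonzero row $f$ and $T\in(0,\infty]$, let
$$L_T(\mathcal S,f)=\inf_{x\in\mathbb R^n:\ fx=1}\Big(\int_0^T\|I_{\bar{\mathcal S}}e^{At}x\|^2dt\Big)^{1/2}.$$
The functional $f$ is *$\varepsilon$-protected* if $L_T(\mathcal S,f)\le\varepsilon$.

**Problem 1 (Vector-wise).** Minimize $|\mathcal S|$ so that at least one row of $F$ is $\varepsilon$-protected.

**Problem 2 (Entry-wise).** Minimize $|\mathcal S|$ so that every row of $F$ is $\varepsilon$-protected.

For either problem, $N_T(\varepsilon)$ denotes the optimal value. We also consider the noiseless discrete-time system $x(k+1)=Ax(k)$. There, $f$ is *protected for $K$ steps* if some $x$ with $fx=1$ satisfies $I_{\bar{\mathcal S}}A^kx=0$ for $0\le k\le K$. The corresponding optimal value is $N^{\rm dis}(K)$.

Fix integers $d,m,b\ge1$ and real $m\times m$ matrices $A_a$, $a\in\mathbb Z^d$, with $A_a=0$ outside $\mathcal B_b$. They define an infinite periodic network with a *cell* of $m$ nodes at each point of $\mathbb Z^d$, and with state matrix
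$$(\mathcal Ax)_a=\sum_{a'}A_{a-a'}x_{a'}.$$

**Assumption 1 (Local periodicity).** The network contains distinct nodes labeled $(a,i)\in\mathcal B_{\rho+b}\times[m]$. For $a\in\mathcal B_\rho$, the row and the column of $A$ indexed by $(a,i)$ have the same nonzero entries as those of $\mathcal A$. The rows of $F$ are supported on the cells in $\mathcal B_b$, and $\|A\|\le M$, where $M\ge1$.

The rest of the network is arbitrary, so tori and grids with boundaries are included. The next assumption is used only for the infinite-horizon upper bound.

**Assumption 2.** $\|A^2e^{At}\|\le M/t$ for all $t>0$.

**Remark 1.** By the spectral theorem, Assumption 2 holds if $A$ is symmetric negative semidefinite. After enlarging $M$, it also holds for directed consensus networks that are weight-balanced or periodic on a torus. Indeed, write $A=\gamma(W-I)$ with $W$ stochastic. In both cases the column sums of $W^k$ are at most $m$, so $\|W^k\|\le\sqrt m$. If $\pi_k$ is the Poisson distribution of mean $\gamma t$, then $Ae^{At}=\gamma\sum_k\pi_k(\frac{k}{\gamma t}-1)W^k$. Hence $\|Ae^{At}\|\le\sqrt{m\gamma/t}$ and $\|A^2e^{At}\|\le2m\gamma/t$.

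Throughout, $c$ denotes a large constant that may change from line to line. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $d,m,b,(A_a),F,M$, and on $T$ when it is finite. They never depend on $n,\rho,\mathcal S,\varepsilon$ or $K$.

## III. Functional Observability and Privacy Dimension

Recall that $(A,C,f)$ is functionally observable if $f$ vanishes on the unobservable subspace of $(A,C)$ [18]. The following standard fact explains Definition 1. It also shows that for $\varepsilon=0$, Problems 1 and 2 are those of [1].

**Lemma 1.** Let $T<\infty$. Then $L_T(\mathcal S,f)=0$ if and only if $(A,I_{\bar{\mathcal S}},f)$ is not functionally observable. Otherwise, $1/L_T(\mathcal S,f)$ is the least standard deviation of a linear unbiased estimator of $fx(0)$, over all admissible $C$.

*Proof:* Let $O_Cx=Ce^{At}x\in L^2(0,T)$. The estimator $\langle h,y\rangle$ has standard deviation $\|h\|$, and is unbiased exactly when $\langle h,O_Cx\rangle=fx$ for all $x$. By the Riesz representation theorem, the least such $\|h\|$ is $\sup_{fx=1}1/\|O_Cx\|$. This is smallest for $C=I_{\bar{\mathcal S}}$, and is infinite exactly when $f$ does not vanish on $\ker O_C$. ∎

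Let $f^{(a)}$ be the block of $f$ at cell $a$. For finitely supported $x$, put
$$A(z)=\sum_aA_az^a,\qquad f(z)=\sum_af^{(a)}z^{-a},\qquad x(z)=\sum_ax_az^a.$$
Then $\mathcal A$ acts as multiplication by $A(z)$, and $fx$ is the constant coefficient of $f(z)x(z)$.

Let $\mu_f(z,\lambda)$ be the monic polynomial in $\lambda$ of least degree, over the fraction field of $\mathcal R$, such that
$$f(z)\,\mu_f(z,A(z))=0.$$
It has positive degree and divides $\chi=\det(\lambda I_m-A(z))$. By Gauss's lemma, $\mu_f$ and its monic irreducible factors lie in $\mathcal R[\lambda]$.

For a monic $P=\sum_az^aP_a(\lambda)\in\mathcal R[\lambda]$, let $E(P)=\{a:P_a\ne0\}$. Let $\dim P$ be the dimension of the linear span of $E(P)$.

**Definition 2 (Privacy dimension).**
$$\kappa(f)=\min\{\dim P:\ P\text{ is a monic irreducible factor of }\mu_f\}.$$

Informally, $\kappa(f)$ is the least number of directions in which a family of modes visible to $f$ propagates. Newton polytopes add under multiplication, and $0\in E(P)$ for monic $P$. Hence, for monic $P$ and $P'$,
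$$E(P)\subseteq\operatorname{conv}E(PP').\tag{1}$$

## IV. Lower Bound Analysis

In this section, we prove that no small set protects $f$ well. We multiply the trajectory by a low-degree polynomial that vanishes on the blocked set, so that only measured values remain. We then show that the trajectory spreads in too many directions to stay near the zeros of this polynomial. The first step is borrowed from the polynomial method, as in Dvir's work on Kakeya sets [19].

Two lemmas are needed. We write $z=e^\xi$ coordinatewise, and $\nabla,\partial$ refer to $\xi$. If $\lambda(\xi)$ is a simple root of $P$, implicit differentiation gives
$$\det\nabla^2\lambda=H(z,\lambda)/P_\lambda(z,\lambda)^{3d},\tag{2}$$
where $P_\lambda=\partial P/\partial\lambda$, and $H\in\mathcal R[\lambda]$ depends only on $P$.

**Lemma 2.** Let $P$ be monic and irreducible with $\dim P=d$, and let $\lambda_j$ be its roots. Then the resultant
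$$\Delta(z)=\prod_jP_\lambda(z,\lambda_j)H(z,\lambda_j)\in\mathcal R$$
is not identically zero.

*Proof:* The resultant of $P$ with any polynomial not divisible by $P$ is nonzero. Since $P\nmid P_\lambda$, it suffices to exclude $P\mid H$. Suppose that $P\mid H$.

For $v\in\mathbb C^d\setminus\{0\}$, put $P^v=\sum_{a\cdot v=0}z^aP_a(\lambda)$. There are finitely many such polynomials. Each is monic of the same degree as $P$, and differs from $P$ because $E(P)$ spans $\mathbb C^d$. So none is divisible by $P$. Hence, on some open ball, $P$ has a simple holomorphic root $\lambda(\xi)$ that is nowhere a root of any $P^v$. By (2), we may shrink the ball so that $\nabla^2\lambda$ has constant rank $d'<d$.

The fibers of $\nabla\lambda$ are then locally affine. This is classical (cf. [20]), and we recall the argument. Locally, $\nabla\lambda$ is a submersion with connected fibers onto a $d'$-dimensional manifold $Y$. The function $\xi\cdot\nabla\lambda-\lambda$ has differential $\xi\cdot d(\nabla\lambda)$, so it equals $\psi(\nabla\lambda)$ for a function $\psi$ on $Y$. Every $\xi$ in the fiber over $y$ satisfies $\xi\cdot\eta=d\psi_y(\eta)$ for all $\eta$ tangent to $Y$ at $y$. Thus the fiber lies in an affine space of its own dimension $d-d'$, and is open in it.

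Since $\nabla\lambda$ is constant on a fiber, there are $\xi_0$, $v\ne0$ and $\gamma$ with $\lambda(\xi_0+\tau v)=\lambda(\xi_0)+\gamma\tau$ for small $\tau$. Therefore
$$\sum_ae^{a\cdot\xi_0}\,e^{\tau a\cdot v}\,P_a(\lambda(\xi_0)+\gamma\tau)\equiv0.$$
Exponentials with distinct exponents are linearly independent over $\mathbb C[\tau]$, so the terms with $a\cdot v=0$ sum to zero. At $\tau=0$, this says that $\lambda(\xi_0)$ is a root of $P^v$, a contradiction. ∎

**Lemma 3.** Let $X\ge2$ and $1\le R\le X$. Let $\alpha,\lambda$ be holomorphic and bounded by $X$ on the polydisc $|\xi-\xi_0|<1/X$, with
$$|\alpha(\xi_0)|\ge1/X,\qquad|\det\nabla^2\lambda(\xi_0)|\ge1/X.$$
Let $g$ be a polynomial in $d$ variables of degree at most $R$, whose largest coefficient has modulus $1$. Then, for some $\xi$ in the polydisc and some $t\in[1,X^c]$,
$$\big|e^{-t\lambda}\,g(\partial)(\alpha e^{t\lambda})\big|(\xi)\ge X^{-cR},$$
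where $c$ depends only on $d$.

*Proof:* By Cauchy's estimates, the derivatives of $\alpha$ and $\lambda$ up to order three are at most $X^c$ on the polydisc of half the radius. The inverse of $\nabla^2\lambda(\xi_0)$ therefore has norm at most $X^c$.

Hence there is a closed polydisc $\Omega$ about $\xi_0$, of radius $X^{-c}\le1/(4X)$, on which $|\alpha|\ge1/(2X)$ and $I-\nabla^2\lambda(\xi_0)^{-1}\nabla^2\lambda$ has induced maximum norm at most $1/2$. By the contraction principle, $\nabla\lambda(\Omega)$ contains the closed polydisc of radius $X^{-c_1}$ about $\nabla\lambda(\xi_0)$, for some constant $c_1$.

For a large constant $q$, put
$$t=X^{3q},\qquad\tau=X^{-2q},\qquad\sigma=tX^{-c_1}\ge1.$$
Let $Y$ be the closed polydisc of radius $\sigma$ about $y_0=t\nabla\lambda(\xi_0)$. Let $|g|$ attain its maximum $G$ over $Y$ at $y$, and choose $\xi\in\Omega$ with $t\nabla\lambda(\xi)=y$. Define
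$$\Phi(\eta)=\frac{\alpha(\xi+\eta)}{\alpha(\xi)}\exp\Big(t\big[\lambda(\xi+\eta)-\lambda(\xi)-\eta\cdot\nabla\lambda(\xi)\big]\Big)=\sum_\beta\Phi_\beta\eta^\beta.$$
For large $q$ and $|\eta|\le\tau$, we have $|\Phi-1|\le X^c(\tau+t\tau^2)\le1$, with $c$ independent of $q$. So $\Phi_0=1$ and $|\Phi_\beta|\le\tau^{-|\beta|}$.

The operator $g(\partial_\eta)$ sends $\eta^\beta e^{y\cdot\eta}$ to a function with value $\partial^\beta g(y)$ at $\eta=0$. Thus
$$e^{-t\lambda}g(\partial)(\alpha e^{t\lambda})(\xi)=\alpha(\xi)\sum_\beta\Phi_\beta\,\partial^\beta g(y).$$
Bernstein's inequality for a disc, applied in each variable, gives $|\partial^\beta g(y)|\le(R/\sigma)^{|\beta|}G$. Since $R/(\sigma\tau)\le X^{1+c_1-q}$, the terms with $\beta\ne0$ total at most $G/2$ for large $q$. The displayed quantity thus has modulus at least $G/(4X)$.

Finally, the Taylor coefficients of $g$ at $y_0$ are at most $G$, because $\sigma\ge1$. Re-expanding at the origin gives $1\le G(R+1)^d(1+|y_0|)^R$. Hence $G\ge X^{-cR}$. ∎

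We say that a sequence $(w_k)_{k\ge0}$ in $\mathcal R$ *obeys* $\mu=\sum_i\mu_i(z)\lambda^i$ if $\sum_i\mu_iw_{k+i}=0$ for all $k\ge0$.

**Proposition 1.** Let $\mu\in\mathcal R[\lambda]$ be monic of degree $\ell\ge1$, with all irreducible factors of dimension at least $\kappa\ge1$. Let $Q\ge2$ and $V\subseteq\mathcal B_Q$ with $|V|\le Q$. If $(w_k)$ obeys $\mu$ and $w_0,\dots,w_{\ell-1}$ are supported in $V$, then
$$\max_{k<\ell}\|w_k\|_\infty\le Q^{cQ^{1/\kappa}}\max_{k\le cQ^{1/\kappa}}\|w_k\|_{\bar V},\tag{3}$$
where $c$ depends only on $\mu$.

*Proof:* **Step 1: $\mu=P$ is irreducible and $\dim P=d$.** Normalize the left side of (3) to $1$. Put
$$R=d\lfloor Q^{1/d}\rfloor,\qquad\delta=\max_{k<\ell(R+1)}\|w_k\|_{\bar V}.$$
It suffices to prove $\delta\ge Q^{-cR}$.

*Choice of a frequency.* We work in the strip $|\operatorname{Re}\xi|\le1/Q$. There the roots of $P$ are bounded by $c$, and $w_0,\dots,w_{\ell-1}$ and their gradients are bounded by $cQ^2$. Choose $i<\ell$ with $\|w_i\|_\infty=1$. By Parseval's identity, $|w_i|\ge1$ at some purely imaginary $\xi_*$. So $|w_i|\ge1/2$ on a polydisc of radius $1/(cQ^2)$ about $\xi_*$.

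By Lemma 2 and compactness of the unit torus, at every imaginary point some derivative of $\Delta$ of order at most $c$ has modulus at least $1/c$. By Cauchy's estimates, the polydisc contains a point $\xi_0$ with $|\Delta|\ge Q^{-c}$. A bound of the same form holds on a polydisc $\Omega$ of radius $Q^{-c}$ about $\xi_0$, inside the strip.

All factors in the product defining $\Delta$ are bounded above, so each has modulus at least $Q^{-c}$ on $\Omega$. Consequently, the roots $\lambda_1,\dots,\lambda_\ell$ are holomorphic on $\Omega$ and at least $Q^{-c}$ apart. By (2), $|\det\nabla^2\lambda_j|\ge Q^{-c}$. Solving a Vandermonde system gives
$$w_k=\sum_j\alpha_j\lambda_j^k\qquad(k\ge0),$$
with $\alpha_j$ holomorphic and $|\alpha_j|\le Q^c$ on $\Omega$. Since $|w_i(\xi_0)|\ge1/2$, we may number the roots so that $|\alpha_1(\xi_0)|\ge1/c$.

*Removal of the set $V$.* Since $(\lfloor Q^{1/d}\rfloor+1)^d>|V|$, some nonzero polynomial $g$ of degree at most $R$ vanishes on $V$. Scale its largest coefficient to modulus $1$. For $k<\ell(R+1)$, the support of $w_k$ lies in $\mathcal B_{cQ}$. Hence, on $\Omega$,
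$$|g(\partial)w_k|=\Big|\sum_{a\notin V}g(a)w_k[a]e^{a\cdot\xi}\Big|\le Q^{cR}\delta.\tag{4}$$

*Isolation of one root.* Apply Lemma 3 to $\alpha_1,\lambda_1,g$ with $X=Q^c$, and fix the resulting $\xi$ and $t$. Put $\pi(\lambda)=\prod_{j\ne1}(\lambda-\lambda_j(\xi))$. Let $h(\lambda)=\sum_kh_k\lambda^k$ be $\pi^{R+1}$ times the Taylor polynomial of degree $R$, at $\lambda_1(\xi)$, of
$$e^{t(\lambda-\lambda_1(\xi))}\,\pi(\lambda)^{-R-1}.$$
Then $\deg h<\ell(R+1)$. Cauchy's estimates on a circle of radius $Q^{-c}$ give $|h_k|\le Q^{cR}$.

Up to order $R$, the derivatives of $h$ agree with those of $e^{t(\lambda-\lambda_1(\xi))}$ at $\lambda_1(\xi)$, and vanish at the other roots. Since $\deg g\le R$, the chain rule gives, at the point $\xi$,
$$\sum_kh_k\,g(\partial)w_k=g(\partial)\sum_j\alpha_j\,h(\lambda_j)=e^{-t\lambda_1}g(\partial)(\alpha_1e^{t\lambda_1}).$$
The left side has modulus at most $Q^{cR}\delta$ by (4). The right side has modulus at least $Q^{-cR}$. This completes Step 1.

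**Step 2: $\mu=P$ is irreducible and $\dim P=d'\ge\kappa$.** Let $\Gamma\cong\mathbb Z^{d'}$ be the group generated by $E(P)$. The recurrence acts separately on each coset of $\Gamma$. Restrict it to the coset of a point $a_0\in V$ where the left side of (3) is attained, translate by $-a_0$, and use a basis of $\Gamma$ as coordinates.

Now $P$ is an irreducible polynomial of full dimension in $d'$ variables, since any factorization would also be one over $\mathcal R$. The restricted set has at most $Q$ points and lies in a box of radius $cQ$. Step 1 applies with $cQ$ in place of $Q$, and $Q^{1/d'}\le Q^{1/\kappa}$.

**Step 3: the general case.** We use induction on the number of irreducible factors. Write $\mu=P\nu$, where $P=\sum_{i\le e}p_i\lambda^i$ is irreducible of degree $e<\ell$. Put $R=Q^{1/\kappa}$ and $\delta=\max_{k\le c_0R}\|w_k\|_{\bar V}$, with $c_0$ large.

The sequence $v_k=\sum_ip_iw_{k+i}$ obeys $\nu$. Its first $\ell-e$ terms are supported in $V+\mathcal B_c$. Outside that set, its coefficients are at most $c\delta$ for $k\le c_0R-e$. The induction hypothesis, followed by the recurrence, gives $\|v_k\|_\infty\le c^kQ^{cR}\delta$ for all $k$.

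Let $(\tilde w_k)$ obey $P$ and have the same first $e$ terms as $(w_k)$. The difference solves the recurrence for $P$ with zero initial terms and forcing $v_k$, so
$$\|w_k-\tilde w_k\|_\infty\le c^kQ^{cR}\delta.\tag{5}$$
Thus $\|\tilde w_k\|_{\bar V}\le Q^{cR}\delta$ for all $k$ required by Step 2. That step and the recurrence give $\|\tilde w_k\|_\infty\le Q^{cR}\delta$ for $k<\ell$. Together with (5), this proves (3). ∎

**Theorem 1.** Suppose that Assumption 1 holds, and let $f$ be a row of $F$ with $\kappa=\kappa(f)\ge1$. There is a constant $c$ such that the following hold whenever $|\mathcal S|\le s$ and $2\le s\le\rho/c$.

(a) For fixed $T<\infty$,
$$L_T(\mathcal S,f)\ge\exp\big(-c\,s^{1/\kappa}\log s\big).$$

(b) If $I_{\bar{\mathcal S}}A^kx=0$ for $0\le k\le cs^{1/\kappa}$, then $fx=0$.

*Proof:* Mark cell $0$ and every cell of $\mathcal B_\rho$ containing a blocked node. Call two marked cells adjacent if their distance is at most $2b$, and let $U_0$ be the connected component of $0$. Then $|U_0|\le s+1$ and $U_0\subseteq\mathcal B_{2bs}$. Put
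$$U=U_0+\mathcal B_b,\qquad D=(U_0+\mathcal B_{2b})\setminus U_0,\qquad V=U+\mathcal B_{mb}.$$
The cells of $D$ lie in $\mathcal B_\rho$ and contain no blocked node.

Let $\Pi x$ be the restriction of $x$ to $U$, extended by zero to $\mathbb Z^d$. Every edge between $U$ and its complement has both ends in $D$. Hence $\Pi Ax-\mathcal A\Pi x$ depends only on the entries of $x$ in $D$, and
$$\|\Pi Ax-\mathcal A\Pi x\|\le c\|I_{\bar{\mathcal S}}x\|.\tag{6}$$

Let $fx=1$ and set $w_k=f(z)A(z)^k(\Pi x)(z)$. This sequence obeys $\mu_f$, whose degree $\ell$ is at most $m$. Its first $\ell$ terms are supported in $V$. Put $W=\max_{k<\ell}\|w_k\|_\infty$, so that $W\ge w_0[0]=1$. Proposition 1 applies with $Q=cs$. With $R=Q^{1/\kappa}\ge2$, it gives
$$W\le R^{cR}\max_{k\le cR}\|w_k\|_{\bar V}.\tag{7}$$

Under the hypothesis of (b), inequality (6) gives $\mathcal A^k\Pi x=\Pi A^kx$ for all $k$ occurring in (7). Those $w_k$ are then supported in $V$, contradicting $W\ge1$. This proves (b).

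For (a), let $\eta$ be the $L^2(0,T)$ norm of $I_{\bar{\mathcal S}}e^{At}x$. By (6) and variation of constants, $\|e^{\mathcal At}\Pi x-\Pi e^{At}x\|\le c\eta$ on $[0,T]$. Therefore
$$\Big|\sum_{k\ge0}w_k[a]\frac{t^k}{k!}\Big|\le c\eta\qquad(a\notin V,\ 0\le t\le T).$$
The recurrence gives $\|w_k\|_\infty\le c^kW$. So the sum over $k<J$ is bounded on $[0,T]$ by $c\eta+c^JW/J!$. The coefficients of a polynomial of degree below $J$ are at most $c^J$ times its maximum on $[0,T]$, as its Chebyshev expansion shows. Hence
$$\|w_k\|_{\bar V}\le k!\,c^J(\eta+W/J!)\qquad(k<J).$$
For $J>cR$, inequality (7) now yields
$$W\le R^{c_1R}\,c_2^J\,(\eta+W/J!),$$
with $c_1,c_2$ independent of $J$. Take $J=\lceil qR\rceil$ for a large constant $q$. Then $c_2^J/J!\le(\mathrm e\,c_2/J)^J\le R^{-J}$, so the term containing $W$ on the right is at most $W/2$. It follows that $1\le W\le R^{cR}\eta$, which is (a). ∎

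## V. Algorithms

In this section, we construct blocking sets that match Theorem 1, and then compute $\kappa$ for structured networks.

### A. Blocking set for one functional

Let $P$ be an irreducible factor of $\mu_f$ of dimension $\kappa=\kappa(f)$. Write $\chi=P^e\chi'$ with $P\nmid\chi'$. Since $\mu_f\nmid\chi'$, some column $x^0(z)$ of $\chi'(z,A(z))$ satisfies $f(z)x^0(z)\ne0$. Multiply it by a scalar and a monomial so that $fx^0=1$. Let $V_K$ be the set of cells that meet the support of some $\mathcal A^kx^0$ with $k\le K$.

**Lemma 4.** For $K\ge1$, we have $|V_K|\le cK^\kappa$ and $V_K\subseteq\mathcal B_{cK}$. If $\kappa=0$, then $V_K\subseteq\mathcal B_c$.

*Proof:* By the Cayley–Hamilton theorem, $P(z,A(z))^ex^0=0$. Reduce $\lambda^k$ modulo $P^e$. This expresses $A(z)^kx^0$ as a combination of $A(z)^ix^0$, $i<m$. The coefficients have exponents in $\Gamma\cap\mathcal B_{ck}$, where $\Gamma$ is the rank-$\kappa$ group generated by $E(P)$. So $V_K\subseteq(\Gamma\cap\mathcal B_{cK})+\mathcal B_c$. ∎

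> **Algorithm 1: Blocking set for a row $f$ and $T<\infty$**
>
> 1. Factor $\mu_f$ and choose an irreducible factor $P$ of least dimension.
> 2. Construct $x^0$ as above.
> 3. Find the least $K\ge1$ with $\sqrt T\,\|x^0\|\exp(MT)\,(MT)^{K+1}/(K+1)!\le\varepsilon$.
> 4. Return all nodes in the cells of $V_K$.

**Proposition 2.** Suppose that Assumption 1 holds and $0<\varepsilon\le1/c$.

(a) If $\rho\ge cK$, blocking $V_K$ protects $f$ for $K$ steps. If $\kappa=0$ and $\rho\ge c$, blocking $c$ suitable nodes protects $f$ exactly, for all horizons and all numbers of steps.

(b) If $\rho\ge c\log\frac1\varepsilon$, Algorithm 1 returns an $\varepsilon$-protecting set of size $O\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^\kappa\big)$.

(c) If, in addition, Assumption 2 holds, some set of size $O(\log^\kappa\frac1\varepsilon)$ is $\varepsilon$-protecting for $T=\infty$.

*Proof:* We may use complex vectors $x$ with $fx=1$, because taking real parts preserves this equality and does not increase any output norm.

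As long as $V_K\subseteq\mathcal B_\rho$, we have $A^kx^0=\mathcal A^kx^0$ for $k\le K$. This and Lemma 4 prove (a). They also give
$$\|I_{\bar{\mathcal S}}e^{At}x^0\|\le\|x^0\|\sum_{k>K}\frac{(Mt)^k}{k!}.$$
So step 3 guarantees $\varepsilon$-protection. Stirling's formula gives $K=O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$, proving (b).

For (c), we may assume $\kappa\ge1$. Then $P\ne\lambda$, so $P(z,0)\not\equiv0$. Fix $z_0$ on the unit torus with $P(z_0,0)\ne0$ and $f(z_0)x^0(z_0)\ne0$. The numbers $f(z_0)A(z_0)^kx^0(z_0)$ satisfy a recurrence of order at most $m$ that can be run backward. Hence, for each $j\ge1$, one of them with index $J\in[2j,2j+m)$ has modulus at least $c^{-j}$.

The Laurent polynomial $f(z)A(z)^Jx^0(z)$ has at most $(cj)^d$ terms, so it has a coefficient of modulus at least $c^{-j}$. Thus, if $\rho\ge cj$, there is a translate $x'$ of $x^0$ by some $a\in\mathcal B_{cj}$ such that
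$$x=\theta A^Jx',\qquad fx=1,\qquad|\theta|\le c^j.$$
Since $A^{2j}e^{At}=(A^2e^{At/j})^j$, Assumption 2 gives a constant $c_1$ with
$$\|x\|\le c_1^j,\qquad\|e^{At}x\|\le(c_1j/t)^j.$$

Put $t_0=2c_1j$. The output energy on $[t_0,\infty)$ is at most $2c_14^{-j}$. Now block the cells $a+V_{J+qj}$, where $q$ is a large constant. For $t\le t_0$,
$$\|I_{\bar{\mathcal S}}e^{At}x\|\le c_1^j\sum_{k>qj}\frac{(Mt_0)^k}{k!}\le c_1^j\,2^{-qj}\exp(2Mt_0)\le4^{-j}.$$
So $L_\infty(\mathcal S,f)\le c2^{-j}$, while $|\mathcal S|=O(j^\kappa)$. Taking $j$ of order $\log\frac1\varepsilon$ proves (c). ∎

**Remark 2.** For rational data, it suffices to factor over $\mathbb Q$. The complex factors of a rational irreducible factor are conjugate and have the same exponent set. By (1), they have the same dimension as their product. For fixed $d$, with the data listed cell by cell, $\kappa(f)$ and $x^0$ can therefore be computed in polynomial time [21].

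### B. Optimal cost of Problems 1 and 2

For Problem 1, apply the construction to a row of least privacy dimension. For Problem 2, take the union of the sets for all rows.

**Theorem 2.** Suppose that Assumption 1 holds. Let $\kappa=\min_i\kappa(f_i)$ for Problem 1, and $\kappa=\max_i\kappa(f_i)$ for Problem 2. There is a constant $c$ such that the following hold.

(a) *Fixed horizon.* If $T<\infty$, $0<\varepsilon\le1/c$ and $\rho\ge c\log^\kappa\frac1\varepsilon$, then
$$N_T(\varepsilon)=\Theta\left(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{\kappa}\right).$$

(b) *Infinite horizon.* Under Assumption 2 and the same conditions on $\varepsilon$ and $\rho$,
$$\frac1c\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{\kappa}\le N_\infty(\varepsilon)\le c\log^\kappa\frac1\varepsilon.$$

(c) *Noiseless samples.* If $K\ge c$ and $\rho\ge cK^\kappa$, then $N^{\rm dis}(K)=\Theta(K^\kappa)$.

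(d) *Exact protection.* Let $\rho\ge c$. Then $N_T(0)\le c$ if $\kappa=0$, and $N_T(0)\ge\rho/c$ if $\kappa\ge1$.

*Proof:* The upper bounds follow from Lemma 4 and Proposition 2. The empty set has leakage at least $1/c$ and protects nothing in discrete time. This settles the lower bounds for $\kappa=0$.

Let $\kappa\ge1$. In either problem, a feasible set $\mathcal S$ protects a row of privacy dimension at least $\kappa$. Put $s=\max(|\mathcal S|,2)$. For (a), we may assume $s\le\log^\kappa\frac1\varepsilon$, since otherwise the bound holds. Theorem 1(a) then gives
$$\log\tfrac1\varepsilon\le cs^{1/\kappa}\log s\le cs^{1/\kappa}\log\log\tfrac1\varepsilon,$$
as required. Part (b) follows because $L_\infty\ge L_1$. For (c), either $s>K^\kappa$, or Theorem 1(b) applies and forces $K<cs^{1/\kappa}$. For (d), the leakage is positive whenever $s\le\rho/c$. ∎

**Remark 3.** A condition on $\rho$ is necessary. Consider consensus on the square torus of even side $L$, where $\rho$ is of order $L$ and a single state has $\kappa=2$. The vector that alternates in sign along a diagonal and vanishes elsewhere is an eigenvector. So $L$ blocked nodes give exact protection, and (c) fails when $\rho=o(K^2)$.

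### C. Structured networks

Now fix only the zero patterns of the $A_a$ and of $f$, and regard the other entries as independent parameters. The *quotient graph* has vertex set $[m]$, and an arc $j\to i$ labeled $a$ for each free entry $(A_a)_{ij}$. The label of a directed cycle is the sum of its arc labels.

For a strongly connected component $\mathcal K$, let $\dim\mathcal K$ be the dimension of the span of its cycle labels. Call $\mathcal K$ *upstream* if it contains or reaches a vertex at which $f$ has a free entry.

**Theorem 3.** Suppose that all diagonal entries of $A_0$ are free. For all parameter values outside a proper algebraic set,
$$\kappa(f)=\min\{\dim\mathcal K:\ \mathcal K\text{ is upstream}\}.$$

*Proof:* No arc enters the union of the upstream components, so $\mu_f$ depends only on that subsystem. At $z=(1,\dots,1)$, each of its vertices has a self-loop and reaches the output $f$. Such a system is generically observable by Lin's theorem [22]. Hence, generically, $\mu_f$ is the product of the characteristic polynomials $\chi_{\mathcal K}$ of the upstream components. It remains to show that every monic irreducible factor of $\chi_{\mathcal K}$ generically has dimension $\dim\mathcal K$.

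First, $\chi_{\mathcal K}$ is irreducible when the parameters are indeterminates. Consider a factorization into two monic factors. The determinant has degree one in the parameters of each row, taken together, so they occur in only one factor. The same holds for each column. The free diagonal and strong connectivity force all parameters into the same factor. The other factor is parameter-free and divides $\prod_{i\in\mathcal K}(\lambda-(A_0)_{ii})$, so it is $1$.

Now specialize the parameters, and let $P$ be a monic irreducible factor. The exponents of $\chi_{\mathcal K}$ are sums of cycle labels. By (1), $E(P)$ lies in their span and in $\mathcal B_{mb}$.

If $\dim P<\dim\mathcal K$, some $v$ is orthogonal to $E(P)$ but not to every cycle label. It can be taken from a finite list independent of the parameters. The derivation $D_v=\sum_iv_iz_i\,\partial/\partial z_i$ annihilates $P$. Thus $P$ divides both $\chi_{\mathcal K}$ and $D_v\chi_{\mathcal K}$, and their resultant vanishes identically in $z$.

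With indeterminate parameters, however, this resultant is nonzero. Indeed, each simple cycle contributes its own monomial to $\chi_{\mathcal K}$, so $D_v\chi_{\mathcal K}\ne0$. Its degree in $\lambda$ is smaller than that of the irreducible $\chi_{\mathcal K}$. The exceptional parameter values therefore lie in a proper algebraic set. ∎

**Remark 4.** Factors of dimension zero are the *flat bands* of periodic spectral theory. Their link with finitely supported eigenvectors is well known [23], and underlies the case $\kappa=0$ of Proposition 2. Faust and Liu [24] characterized their generic occurrence for symmetric operators.

The noiseless law also survives when the weights are not periodic.

**Corollary 1.** Suppose that the quotient graph has free diagonal, is strongly connected, and has dimension $d$. Require the periodicity in Assumption 1 only of the zero pattern, and let all nonzero entries of $A$ be independent parameters. If $K\ge c$ and $\rho\ge cK^d$, then generically $N^{\rm dis}(K)=\Theta(K^d)$ for both problems.

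*Proof:* Blocking the cells of $\mathcal B_{b(K+1)}$ gives the upper bound. For the lower bound, let $|\mathcal S|\le s=(K/c)^d$, and take $U$ from the proof of Theorem 1.

Fix generic periodic weights. By the proof of Theorem 3, all factors of $\chi$ have dimension $d$. Apply Proposition 1 with $\mu=\chi$ to each of the $m$ coordinates. It shows that no nonzero $x$ has $x,Ax,\dots,A^Kx$ all supported in $U$. This property is the nonvanishing of a minor, so it holds for generic independent weights, simultaneously for the finitely many sets $U$.

The restriction argument leading to (6) uses only the zero pattern. Hence, if $I_{\bar{\mathcal S}}A^kx=0$ for $k\le K$, then $x$ vanishes on $U$, and $Fx=0$. ∎

## VI. Illustrative Example

Consider an undirected consensus network with unit weights on an $L\times L$ torus of cells. Each cell contains a hub, two leaves and two rail nodes. The hubs form a square grid, and the other four nodes of a cell are joined to its hub. Each rail node is also joined to its copies in the two horizontally adjacent cells. The network is connected and satisfies Assumptions 1 and 2.

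Put $\alpha=2-z_1-z_1^{-1}$ and $\beta=2-z_2-z_2^{-1}$. Passing to sums and differences of the twin nodes gives $\chi=P^{(0)}P^{(1)}P^{(2)}$, where
$$P^{(0)}=\lambda+1,\qquad P^{(1)}=\lambda+1+\alpha,$$
$$P^{(2)}=(\lambda+\alpha+\beta+4)P^{(0)}P^{(1)}-2P^{(0)}-2P^{(1)}.$$

The cubic $P^{(2)}$ is irreducible. Otherwise it would have a root $\lambda\in\mathcal R$, and both $\lambda+1$ and $\lambda+1+\alpha$ would divide $2\alpha$. Since their difference is $\alpha$, both would be independent of $z_2$. The term containing $\beta$ could then not cancel.

Since $\dim P^{(j)}=j$, Theorem 2 gives the following costs for a single private state, when $T$ is fixed and $L\ge c\log^2\frac1\varepsilon$.

| Private node | $\mu_f$ | $\kappa$ | $N_T(\varepsilon)$ | $N_T(0)$ |
|---|---|---|---|---|
| leaf | $P^{(0)}P^{(2)}$ | 0 | at most 2 | at most 2 |
| rail | $P^{(1)}P^{(2)}$ | 1 | $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ | $\Omega(L)$ |
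| hub | $P^{(2)}$ | 2 | $\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^2\big)$ | $\Omega(L)$ |

A leaf is hidden by blocking it with its twin, and a rail node by blocking a segment of both rails. For a hub, no set improves on a square patch by more than a constant factor. If $F$ lists one node of each type, two blocked nodes solve Problem 1, whereas Problem 2 costs as much, in order, as the hub.

The eigenvalue $-1$ has multiplicity at least $L^2$ here, so the polynomial-time guarantee of [1] does not apply.

## VII. Conclusion

For bounded, locally periodic networks, a single computable integer determines the order of the cost of protecting a local functional. The bounds match up to constant factors for a fixed noisy horizon and for finitely many noiseless samples. Two questions remain open. For the infinite horizon, the exponent is determined, but the bounds differ by a factor $(\log\log\frac1\varepsilon)^\kappa$. For weights that are not periodic, only the generic noiseless law has been proved.
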